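# A Short Proof That Exactly the Finitary LTL Objectives Are PAC-Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that a formula of linear temporal logic (LTL) is PAC-learnable in Markov decision processes exactly when a bounded prefix of a trajectory decides it. Their proof relies on deterministic Rabin automata, the temporal hierarchy, and a sample-complexity theorem for finite-horizon rewards. We give a short proof of both directions that uses none of these. For the lower bound, we take two words that share a long prefix and disagree on the formula, and we use their positions as the states of an environment. The result is a two-armed bandit whose payoff can be delayed arbitrarily. For the upper bound, we analyze a two-step algorithm by counting and Markov's inequality. The proof assumes only the semantics of LTL and elementary probability.

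## 1 Introduction

A reinforcement-learning agent samples an unknown environment and must then commit to a policy. When its objective is an LTL formula, the policy is judged by the probability that an infinite trajectory satisfies the formula. The formula is *PAC-learnable* if polynomially many samples suffice, in every environment, to find a nearly optimal policy with high probability.

Yang et al. [2022] showed that the PAC-learnable formulas are exactly the *finitary* ones, those decided by a prefix of fixed length. This paper gives a simpler proof of their theorem.

### 1.1 Existing Proofs

**The Lower Bound.** Yang et al. first prove a lower bound for one reachability formula on a family of environments. They transfer it to other formulas through what they call uncommittable words. To obtain these words, they translate the formula into a deterministic Rabin automaton [Safra, 1988] and use the fact that the finitary class is the intersection of the guarantee and safety classes [Manna and Pnueli, 1990]. Each of the two resulting cases has its own analysis of the automaton's cycles and its own labeling of the environment.

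Arguments for particular objectives avoid this machinery. Alur et al. [2022] independently proved the lower bound for a safety objective, Perez et al. [2024] illustrate it with two states, and Akshay et al. [2026] prove an analogue for certifying reachability. None of these arguments treats an arbitrary non-finitary formula, and we know of no second proof that does.

**The Upper Bound.** Yang et al. compile a finitary formula into a finite automaton, form a product environment with rewards, and invoke the analysis of the ORLC algorithm [Dann et al., 2019]. A later theorem on uniformly continuous objectives [Yang et al., 2023] also covers finitary formulas, but under a definition that does not require a polynomial bound.

### 1.2 Contributions

- **A lower bound built directly from the definition of "finitary".** The definition supplies an accepted word and a rejected word with a long common prefix. We fold both words at the same four positions, and the folded words are the environment. This needs no automaton, hierarchy, case split or reduction. The value of a policy depends only on its first action.
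- **A self-contained polynomial upper bound.** The algorithm works in the original environment, without rewards or a product construction. The degree of the polynomial does not depend on the formula.

**Origins of the Ideas.** Hiding the difference between two environments behind a rare transition is due to Yang et al. [2022] and Alur et al. [2022]. Our loops and tails resemble those of the former, and our comparison with an environment lacking the rare transition follows the latter. Folding a word at positions that satisfy the same subformulas is the technique behind the ultimately periodic model theorem of Sistla and Clarke [1985]. We apply it to two words at once.

The upper bound uses the simulation lemma and the known/unknown distinction of Kearns and Singh [2002] and Brafman and Tennenholtz [2002]. Exploration ignores the objective, as in Jin et al. [2020]. Drawing all samples in advance is a standard device for bandits [Lattimore and Szepesvári, 2020]. We prove what we need from these sources.

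## 2 Preliminaries: Reinforcement Learning

### 2.1 Markov Processes

A *Markov decision process* (MDP) $\mathcal M=(S,A,P,s_0)$ has finitely many states and actions, transition probabilities $P(s'\mid s,a)$, and an initial state $s_0$. A *policy* assigns a distribution over actions to each finite history. An MDP and a policy together determine a random infinite path from $s_0$.

### 2.2 Planning and Reinforcement Learning

A *planning-with-generative-model algorithm* receives $S$, $A$, $s_0$, an objective, and parameters $\epsilon,\delta\in(0,1)$. It does not receive $P$. It adaptively queries $N$ pairs $(s,a)$, obtains a fresh sample from $P(\cdot\mid s,a)$ for each, and outputs a policy. The budget $N$ is a function of the inputs. An algorithm that stops early can be padded with unused queries.

A *reinforcement-learning algorithm* is one whose queries start either at the state last returned or, after a reset, at $s_0$. Our lower bound allows randomized algorithms, and our upper bound uses a deterministic one.

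## 3 Linear Temporal Logic Objectives

### 3.1 Linear Temporal Logic

Fix a finite set $\Pi$ of atomic propositions. A *word* is an infinite sequence $w=w[0]w[1]\cdots$ of subsets of $\Pi$, and $w[t{:}]$ is its suffix from position $t$. Formulas are built from propositions with $\neg$, $\wedge$, $\mathsf X$ and $\mathsf U$. The Boolean connectives have their usual meaning, and:

- $w\models q$ iff $q\in w[0]$, for $q\in\Pi$;
- $w\models\mathsf X\alpha$ iff $w[1{:}]\models\alpha$;
- $w\models\alpha\,\mathsf U\,\beta$ iff, for some $t\ge0$, $w[t{:}]\models\beta$ and $w[t'{:}]\models\alpha$ for all $t'<t$.

The operators $\vee$, $\mathsf F$ and $\mathsf G$ are abbreviations. We write $|\phi|$ for the number of subformulas of $\phi$ once abbreviations are expanded. The last clause gives the expansion law

$$
w\models\alpha\,\mathsf U\,\beta
\iff
w\models\beta\ \text{ or }\ \big(w\models\alpha\text{ and }w[1{:}]\models\alpha\,\mathsf U\,\beta\big).
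\tag{1}
$$

### 3.2 MDPs with LTL Objectives

An *LTL objective* consists of a formula $\phi$ and a labeling $\mathcal L\colon S\to2^\Pi$. The *value* $V^\pi$ of a policy $\pi$ is the probability that the labels along its path form a word satisfying $\phi$. Let $V^*=\sup_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$.

### 3.3 Horizons

**Definition 1.** An integer $H\ge1$ is a *horizon* of $\phi$ if any two words with the same first $H$ letters both satisfy $\phi$ or both violate it. A formula is *finitary* if it has a horizon.

### 3.4 Intuition of the Proof

Lay out an accepted word and a rejected word on two tracks, and let the first action select a track. Before the words diverge, install a switch that either keeps the tracks straight or crosses them. The learner must discover how the switch is set.

A formula has finitely many subformulas. So a long common prefix contains two positions that no subformula distinguishes in either word. We place the switch at the later position and, with probability close to one, send the path back to the earlier one instead of through the switch. The repetitions do not affect the formula, but they hide the switch from the learner. A second pair of such positions closes each track into a cycle, which makes the MDP finite.

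## 4 Learnability of LTL Objectives

**Definition 2.** A formula $\phi$ is *LTL-PAC-learnable* by a class of algorithms if some algorithm in the class has the following property. For every MDP, every labeling and all $\epsilon,\delta\in(0,1)$, it outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, and its budget is bounded by a polynomial in $1/\epsilon$, $1/\delta$, $|S|$ and $|A|$. The coefficients may depend on $\phi$.

**Theorem 1** (Yang et al., 2022)**.** *An LTL formula is LTL-PAC-learnable if and only if it is finitary. This holds both for reinforcement learning and for planning with a generative model.*

Every reinforcement-learning algorithm is a planning algorithm. It therefore suffices to prove the forward direction ("only if") for planning and the reverse direction for reinforcement learning.

### 4.1 Proof of Theorem 1: Forward Direction

Let $\phi$ be non-finitary and put $K=4^{|\phi|}$. Since $K+1$ is not a horizon, there are words $w_0\not\models\phi$ and $w_1\models\phi$ that agree at positions $0,\dots,K$.

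#### MDP Family

Define the *profile* of a position $t$ as

$$
\tau(t)=\{(b,\psi): b\in\{0,1\},\ \psi\text{ a subformula of }\phi,\ w_b[t{:}]\models\psi\}.
$$

There are at most $K$ profiles. Choose positions $1\le i<j<k<l$ such that:

- **(A)** $\tau(i)=\tau(j)$ and $j\le K+1$;
- **(B)** $\tau(k)=\tau(l)$, and every profile that occurs at a position $\ge k$ occurs in $[k,l)$.

The pigeonhole principle gives (A). For (B), take any $k>j$ whose profile occurs infinitely often, and let $l$ be a sufficiently late occurrence of that profile.

For $c\in\{0,1\}$ and $0\le p<1$, we define an MDP $\mathcal M_{c,p}$, shown in Figure 1. Its states are the pairs $(b,t)$ with $b\in\{0,1\}$ and $0\le t<l$, where $(0,0)$ and $(1,0)$ are merged into the initial state $s_0$. The label of $(b,t)$ is $w_b[t]$.

The actions are $0$ and $1$, and action $a$ leads from $s_0$ to $(a,1)$. At every other state the action is ignored and $(b,t)$ moves to $(b,t+1)$, with two exceptions:

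- $(b,j-1)$ moves to $(b,i)$ with probability $1-p$, and to $(b\oplus c,j)$ with probability $p$, where $\oplus$ is addition modulo 2;
- $(b,l-1)$ moves to $(b,k)$.

The states, actions and labels do not depend on $c$ or $p$, so an algorithm receives the same inputs throughout the family.

```
                +-- 1-p ---+                         +------------+
                v          |                         v            |
    +-0-> ... (0,i) ... (0,j-1) --p--> (c,j)   ... (c,k)   ... (c,l-1)
 s0-|
    +-1-> ... (1,i) ... (1,j-1) --p--> (1-c,j) ... (1-c,k) ... (1-c,l-1)
                ^          |                         ^            |
                +-- 1-p ---+                         +------------+
```

*Figure 1: The MDP $\mathcal M_{c,p}$. Dots stand for deterministic steps along a track.*

**Lemma 1.** *For $p>0$, the value of a policy in $\mathcal M_{c,p}$ is the probability that its first action differs from $c$.*

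*Proof.* Almost surely the path takes a transition of probability $p$ into position $j$. Fix such a path. Let $a$ be its first action, let $b=a\oplus c$, and let $0=t_0,t_1,\dots$ be the positions it visits. The two words agree before position $j$, so the labels of the path form the word

$$z=w_b[t_0]\,w_b[t_1]\cdots.$$

Call a subformula $\psi$ *marked at time $n$* if $w_b[t_n{:}]\models\psi$. We claim that, for all $n$,

$$z[n{:}]\models\psi\iff\psi\text{ is marked at time }n.\tag{2}$$

Taking $n=0$ and $\psi=\phi$ shows that $z\models\phi$ iff $b=1$, that is, iff $a\ne c$. So the claim implies the lemma.

We prove (2) by induction on $\psi$. Propositions and Boolean connectives are immediate. By (A) and (B), $\tau(t_{n+1})=\tau(t_n+1)$ for every $n$. Hence $\mathsf X\alpha$ is marked at $n$ iff $\alpha$ is marked at $n+1$, which settles $\mathsf X$. For $\psi=\alpha\,\mathsf U\,\beta$, the same identity and (1) give:

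> $(\ast)$ $\psi$ is marked at $n$ iff either $\beta$ is marked at $n$, or $\alpha$ is marked at $n$ and $\psi$ is marked at $n+1$.

Suppose $z[n{:}]\models\psi$. By induction, $\beta$ is marked at some $n'\ge n$ and $\alpha$ is marked throughout $[n,n')$. Applying $(\ast)$ from $n'$ down to $n$ shows that $\psi$ is marked at $n$.

Conversely, suppose $\psi$ is marked at $n$. By $(\ast)$, both $\alpha$ and $\psi$ stay marked from time $n$ for as long as $\beta$ is unmarked. If $\beta$ is marked at some time $\ge n$, induction therefore gives $z[n{:}]\models\psi$.

Otherwise $\psi$ stays marked forever. The path ends by cycling through the positions $[k,l)$, so $w_b[k{:}]\models\psi$. Thus $\beta$ holds in $w_b$ at some position $\ge k$, and by (B) at some position in $[k,l)$. The path visits that position after time $n$, and $\beta$ is then marked, a contradiction. ∎

#### Sample Complexity

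**Lemma 2.** *Let $\epsilon<1/2$ and consider any algorithm with budget $N$. There is a $c$ such that, for every $p\in(0,1)$, its output on $\mathcal M_{c,p}$ fails to be $\epsilon$-optimal with probability at least $\frac12(1-p)^N$.*

*Proof.* Let $F_c$ be the event that the output policy takes first action $c$ with probability at least $1/2$. At least one of $F_0$ and $F_1$ always occurs. When $p=0$ the MDP does not depend on $c$. Call it $\mathcal M_*$, and choose $c$ so that $F_c$ has probability at least $1/2$ on $\mathcal M_*$.

Each transition is at least $1-p$ times as likely in $\mathcal M_{c,p}$ as in $\mathcal M_*$. So, for any fixed value of the algorithm's random coins, each sequence of $N$ samples is at least $(1-p)^N$ times as likely. It follows that $F_c$ has probability at least $\frac12(1-p)^N$ on $\mathcal M_{c,p}$. On that event, Lemma 1 shows that the output has value at most $1/2$, whereas $V^*=1$. ∎

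#### Conclusion

Take $\epsilon=\delta=1/4$. The budget $N$ does not depend on $c$ or $p$, so we may choose $p>0$ with $(1-p)^N>1/2$. By Lemma 2, the algorithm fails on some $\mathcal M_{c,p}$ with probability greater than $\delta$. No finite budget suffices, polynomial or otherwise. This proves the forward direction. ∎

### 4.2 Proof of Theorem 1: Reverse Direction

Let $H$ be a horizon of $\phi$. An *episode* is a sequence $s_0a_0s_1\cdots a_{H-1}s_H$ of states and actions starting at the initial state. Its labels decide $\phi$. Let $W$ be the set of episodes that make $\phi$ true. For a transition function $Q$ and a policy $\pi$, write $Q^\pi$ for the resulting distribution of episodes. Then $V^\pi=P^\pi(W)$.

**Lemma 3** (Simulation lemma)**.** *Let $\eta=\sum_{s,a,s'}|P(s'\mid s,a)-Q(s'\mid s,a)|$. Then $|P^\pi(E)-Q^\pi(E)|\le H\eta$ for every policy $\pi$ and every set $E$ of episodes.*

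*Proof.* Replace $P$ by $Q$ in the $H$ steps, one step at a time. Given the history and action at the step being replaced, the probability of $E$ is an average of numbers in $[0,1]$, one for each next state. The replacement changes only the weights of this average, and by at most $\eta$ in total. ∎

#### The Algorithm

The algorithm has integer parameters $m$ and $R$, and it samples one episode in each of $R$ rounds. A pair $(s,a)$ is *known* once it has been sampled $m$ times. Let $Q(\cdot\mid s,a)$ be the empirical distribution of those first $m$ samples.

Let $U_r$ be the set of episodes that use some pair that is unknown at the start of round $r$. For an episode $e\notin U_r$, the probability $Q^\pi(e)$ involves only known pairs. So the data determine both $Q^\pi(W\setminus U_r)$ and $Q^\pi(U_r)=1-\sum_{e\notin U_r}Q^\pi(e)$.

1. For $r=1,\dots,R$, reset and sample an episode using a policy $\pi_r$ that maximizes $Q^\pi(U_r)$.
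2. Output a policy $\hat\pi$ that maximizes $Q^\pi(W\setminus U_R)$.

Backward induction on the finite tree of histories gives deterministic maximizers. Ties are broken by a fixed rule.

#### Sample Complexity

For the analysis, draw in advance an infinite list of independent samples for each pair, and let successive queries of that pair read successive entries. This does not change the distribution of the interaction. The first $m$ entries of each list now define $Q$ at every pair, including pairs that never become known. Each $Q(s'\mid s,a)$ has mean $P(s'\mid s,a)$ and variance at most $1/m$. The quantity $\eta$ of Lemma 3 therefore satisfies

$$\mathbb E\,\eta\le |S|^2|A|/\sqrt m .\tag{3}$$

Given the earlier rounds, the episode of round $r$ lies in $U_r$ with probability $P^{\pi_r}(U_r)$. Whenever it does, the round consumes one of the first $m$ entries of some list. There are $m|S||A|$ such entries, so

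$$\sum_{r=1}^R\mathbb E\,P^{\pi_r}(U_r)\le m|S||A|.\tag{4}$$

For every policy $\pi$ and every round $r$, we have

$$
\begin{aligned}
V^\pi
&\le Q^\pi(W\setminus U_R)+Q^\pi(U_r)+H\eta
&&\text{by Lemma 3 and }U_R\subseteq U_r,\\
&\le Q^{\hat\pi}(W\setminus U_R)+Q^{\pi_r}(U_r)+H\eta
&&\text{by the choice of }\hat\pi\text{ and }\pi_r,\\
&\le V^{\hat\pi}+P^{\pi_r}(U_r)+3H\eta
&&\text{by Lemma 3, twice.}
\end{aligned}
$$

These inequalities hold for every outcome of the lists. Take the supremum over $\pi$, average over $r$, and take expectations. By (3) and (4),

$$
\mathbb E\big[V^*-V^{\hat\pi}\big]\le\frac{m|S||A|}{R}+\frac{3H|S|^2|A|}{\sqrt m}.
$$

Set

$$
m=\left\lceil\Big(\frac{6H|S|^2|A|}{\epsilon\delta}\Big)^2\right\rceil,
\qquad
R=\left\lceil\frac{2m|S||A|}{\epsilon\delta}\right\rceil .
$$

The expectation is then at most $\epsilon\delta$. Since $V^*-V^{\hat\pi}\ge0$, Markov's inequality shows that $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$. The number of samples is

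$$N=HR=O\!\left(\frac{H^3|S|^5|A|^3}{\epsilon^3\delta^3}\right).\tag{5}$$

This completes the proof of Theorem 1. ∎

### 4.3 Consequences of the Proof

**The Quantitative Lower Bound.** Let $\epsilon,\delta<1/2$ and $p>0$. By Lemma 2, an algorithm that meets the PAC requirement on both $\mathcal M_{0,p}$ and $\mathcal M_{1,p}$ needs $N\ge\log(2\delta)/\log(1-p)$. This is the bound of Yang et al. [2022].

**Adaptive Stopping.** The forward direction extends to algorithms that choose when to stop, provided they stop almost surely on every MDP. Let $\epsilon,\delta<1/2$ and choose $c$ as in Lemma 2. For some $N$, the event that $F_c$ occurs and the algorithm stops within $N$ samples has probability greater than $\delta$ on $\mathcal M_*$. By the same comparison of sample sequences, this remains true on $\mathcal M_{c,p}$ for small $p>0$.

**Dependence on the Formula.** Section 4.1 used only that $4^{|\phi|}+1$ is not a horizon. Since finitary formulas are learnable, each of them has this horizon. Thus (5) is singly exponential in $|\phi|$, whereas the upper bound stated by Yang et al. has a doubly exponential factor from their automaton. Their bound has the better dependence on $|S|$, $|A|$, $\epsilon$ and $\delta$, which we have not tried to optimize.

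## 5 Conclusion

Both halves of the characterization of learnable LTL objectives follow directly from the definition of a horizon. If a formula has no horizon, two words fold into a bandit that defeats every finite budget. If it has one, it is enough to explore the unknown state–action pairs for polynomially many episodes and then optimize the empirical model.
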